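# Sharp Convergence Rates of Markov Chain Approximations for Long-Run Average Control of Nondegenerate Regime-Switching Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines the order of convergence of the Markov chain approximation method for uniformly nondegenerate regime-switching diffusions in any dimension. The control may act on the drift, the covariance and the switching rates. For periodic long-run average problems whose data and finite difference weights have Hölder smoothness $s\in(0,2)$, the central difference chain with mesh $h$ approximates the optimal reward with error $O(h^s)$, and this exponent is sharp. When the data and weights have Lipschitz gradients, the error is $O(h^2\log(1/h))$. Kushner's upwind chain has order $s$ for $s\le1$, and for periodic problems with $s>1$ we identify its leading error term. The error bounds also hold for discounted problems on $\mathbb R^d$ with bounded data and, when $s\le1$ and the covariance is diagonal, for long-run average problems on a box with normal reflection. The proof averages a supersolution over many scales, so that the slack in the Bellman inequality absorbs the consistency error.

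## 1. Introduction

The control of insurance surplus began with the dividend problem of de Finetti (1957), which can be solved by hand. Once reinsurance, investment and market regimes are added, explicit solutions are rare, and the usual substitute is the Markov chain approximation method of Kushner and Dupuis (2001). The diffusion is replaced by a controlled chain on a grid of mesh $h$, and weak convergence shows that the optimal values converge. That argument does not say how fine the grid must be.

For the long-run average criterion, Jin, Yang and Yin (2018) applied the method to dividend optimization. Zeng and Li (2025) extended it to a regulated regime-switching insurer whose decisions affect both drift and volatility. They proved convergence of the optimal reward without a rate, and named high-dimensional state spaces as their motivation. Pradhan and Rathia (2026) studied discrete approximations of controlled regime-switching diffusions, with rates for finite horizons. Bayraktar, Kara, Pradhan and Yüksel (2026) analyzed approximating decision processes for discounted and ergodic control.

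Error estimates for grid schemes have mostly concerned discounted, finite-horizon and exit problems. Krylov (1997, 2000) observed that, by convexity, a mollified supersolution of a Bellman equation is almost a supersolution. Barles and Jakobsen (2002, 2005) developed this idea for general monotone schemes. Krylov (2005) obtained order $1/2$ for Lipschitz coefficients, allowing degeneracy. Dong and Krylov (2006) reached order one for operators independent of the state and sufficiently smooth rewards. For uniformly nondegenerate equations with variable coefficients, Krylov (2014) proved order $2/3$ in smooth domains with Dirichlet data. Caffarelli and Souganidis (2008) obtained a small positive order without convexity.

The obstacle to better rates is regularity. When the covariance is controlled and $d\ge2$, the general theory gives only $C^{2,\beta}$ solutions for a small $\beta>0$, even for smooth data. With Lipschitz coefficients, mollification at radius $r$ then gives the error $r+h^2r^{\beta-2}$. No choice of $r$ makes this $O(h)$.

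This paper shows that the missing regularity causes no loss of order. For uniformly nondegenerate periodic problems with data and weights of smoothness $s$, and chains consistent to order $s$, Theorem 5.3 gives

$$|\bar\gamma^h-\bar\gamma|\le Ch^s\quad(0<s<2),\qquad |\bar\gamma^h-\bar\gamma|\le Ch^2\log(1/h)\quad(s=2).$$

Here $\bar\gamma$ and $\bar\gamma^h$ are the optimal average rewards of the diffusion and the chain. The powers of $h$ cannot be improved, even without control. The theorem also covers discounted problems on $\mathbb R^d$, and reflected problems on a box when $s\le1$ and the covariance is diagonal. The last class contains the truncated model of Zeng and Li. To our knowledge, even first order was not known for general state-dependent controlled covariances in dimension $d\ge2$.

We follow Krylov in transferring supersolutions between the two equations by averaging. The new step is to keep the nonnegative slack of each action in the Bellman inequality, which is usually discarded. Local averages of this slack control the third and fourth derivatives of the mollified function. A suitable mixture of mollifiers of many radii therefore gains enough slack to pay for its own consistency error.

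Section 2 formulates the control problems and Section 3 constructs the chains. Section 4 proves estimates for the dynamic programming equations that are uniform in the mesh. Section 5 establishes the rates. Section 6 gives examples and further remarks.

## 2. Formulation

Let $\mathcal M=\{0,\dots,m_0-1\}$ be the set of regimes and $U$ a compact metric space of actions. Let $E\subset\mathbb Z^d\setminus\{0\}$ be a finite set containing the coordinate vectors $e_1,\dots,e_d$. Under the action $u$, the process $(X(t),\alpha(t))$ has generator

$$\mathcal L^uv(x,i)=\sum_{e\in E}a_e(x,i,u)\,\partial_e^2v(x,i)+b(x,i,u)\cdot\nabla v(x,i)+\sum_{j\in\mathcal M}q_{ij}(x,u)v(x,j).\tag{2.1}$$

Here $\partial_e=e\cdot\nabla$, and $(q_{ij})$ is the generator of a Markov chain. The running reward is $f(x,i,u)$. Strategies are progressively measurable $U$-valued processes, in the weak formulation.

For $0<s\le1$, let $\mathcal H^s$ be the space of bounded $s$-Hölder functions with its usual norm. For $1<s\le2$, put $\|g\|_{\mathcal H^s}=\|g\|_\infty+\|\nabla g\|_{\mathcal H^{s-1}}$. Thus $s=1$ means Lipschitz, and $s=2$ means a Lipschitz gradient.

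**Assumption 2.1.** There are $s\in(0,2]$ and $0<\lambda\le\Lambda$ with the following properties.

1. The functions $a_e,b,q_{ij},f$ are continuous in $(x,u)$, and their $\mathcal H^s$ norms in $x$ are at most $\Lambda$.
2. We have $a_e\ge0$ for all $e$, and $a_{e_p}\ge\lambda$ for $p=1,\dots,d$.
3. The pairs $i\ne j$ with $\inf q_{ij}\ge\lambda$ form a strongly connected directed graph on $\mathcal M$.

We consider three problems.

- **(P)** The coefficients are $\mathbb Z^d$-periodic, and $X$ lives on the torus.
- **(R)** The process $X$ lives in $[0,1]^d$ with normal reflection. Here we require $E=\{e_1,\dots,e_d\}$ and $s\le1$.
- **(D)** The process $X$ lives in $\mathbb R^d$, and rewards are discounted at rate $\delta>0$.

The optimal value in (P) and (R) is

$$\bar\gamma=\sup_{u(\cdot)}\liminf_{T\to\infty}\frac1T\,\mathbb E_{x,i}\int_0^Tf(X(t),\alpha(t),u(t))\,dt.$$

It will turn out not to depend on $(x,i)$. In (D) the value is $V(x,i)=\sup\mathbb E_{x,i}\int_0^\infty e^{-\delta t}f\,dt$.

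In (R), value functions and test functions are extended to $\mathbb R^d$ by repeated even reflection in the faces. We call a function *compatible* if it is periodic in (P), or invariant under these reflections in (R). In (D) there is no condition. Unless stated otherwise, the constants $C$ and $h_0$ depend only on $d,m_0,E,s,\lambda,\Lambda$ and, in (D), on $\delta$.

The form (2.1) does not restrict the covariance in (P) or (D). This follows from a smooth version of the decomposition of Motzkin and Wasow (1953), applied to $A=\frac12\sigma\sigma^\top$.

**Lemma 2.2.** *Let $\mathcal K$ be a compact set of positive definite matrices. There are $E$, $\lambda>0$ and smooth functions $a_e(A)\ge0$, defined near $\mathcal K$, such that $A=\sum_ea_e(A)ee^\top$ and $a_{e_p}(A)\ge\lambda$.*

*Proof.* Choose $\lambda$ so that $A-\lambda I$ is positive definite on $\mathcal K$. The convex cone generated by the matrices $ee^\top$, $e\in\mathbb Z^d$, is dense in the positive semidefinite cone. It therefore contains every positive definite matrix. Each $A-\lambda I$ is thus interior to a simplex with vertices in that cone, and barycentric coordinates give nonnegative affine weights nearby. Combine finitely many such representations by a smooth partition of unity, and add $\lambda$ to the coordinate weights. ∎

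## 3. Numerical approximation

### 3.1. Approximating Markov chain

Let $G_h=h(\mathbb Z+\frac12)^d$, where $1/h$ is an integer in (P) and (R). Define

$$\Delta_e^hv(x)=\frac{v(x+he)-2v(x)+v(x-he)}{h^2},\qquad(\nabla^hv)_p(x)=\frac{v(x+he_p)-v(x-he_p)}{2h}.$$

We also set $G_0=\mathbb R^d$, $\Delta^0_e=\partial_e^2$ and $\nabla^0=\nabla$. The approximating chain has reward $f^h$ and generator

$$\mathcal L_h^uv=\sum_ea_e^h\Delta_e^hv+b^h\cdot\nabla^hv+\sum_jq^h_{ij}v(\cdot,j).\tag{3.1}$$

**Assumption 3.1.** The functions $a_e^h,b^h,q^h_{ij},f^h$ satisfy Assumption 2.1 with $\min(s,1)$ in place of $s$, and are periodic in (P). They differ from $a_e,b,q_{ij},f$ by at most $\Lambda h^s$.

The chain jumps by $\pm he$ at rate $a^h_e/h^2$, with $\pm b^h_p/(2h)$ added when $e=e_p$. For $h<\lambda/\Lambda$ all rates are nonnegative, and those in the coordinate directions are positive. In (R), a step that leaves the box is immediately undone. This amounts to applying (3.1) to compatible functions.

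The discrete-time chain of Kushner and Dupuis has interpolation interval

$$\Delta t^h=\Big(2h^{-2}\sum_ea_e^h-q_{ii}^h\Big)^{-1},$$

and its transition probabilities are the rates multiplied by $\Delta t^h$. Both versions have the same average reward optimality equation. We write $\bar\gamma^h$ for the optimal average reward. In (D), $V^h$ denotes the value of the continuous-time chain.

### 3.2. Discretization

The *central scheme* uses the original coefficients in (3.1). It satisfies Assumption 3.1 for every $s$.

The *upwind scheme* uses a forward difference where $b_p>0$ and a backward difference where $b_p<0$. This is (3.1) with

$$a_{e_p}^h=a_{e_p}+\tfrac h2|b_p|\tag{3.2}$$

and all other coefficients unchanged. After enlarging $\Lambda$, it satisfies Assumption 3.1 when $s\le1$.

For a uniformly strictly diagonally dominant matrix $A=\frac12\sigma\sigma^\top$, Kushner's weights are

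$$a_{e_p\pm e_{p'}}=A_{pp'}^\pm\quad(p<p'),\qquad a_{e_p}=A_{pp}-\sum_{p'\ne p}|A_{pp'}|.$$

For $s\le1$, they belong to $\mathcal H^s$ whenever $A$ does.

## 4. Dynamic programming equation

The equations for the diffusion are

$$\max_u\{\mathcal L^uV+f\}=\bar\gamma\ \text{ in (P) and (R)},\qquad\max_u\{\mathcal L^uV+f\}=\delta V\ \text{ in (D)}.\tag{4.1}$$

Those for the chain are

$$\max_u\{\mathcal L_h^uV^h+f^h\}=\bar\gamma^h\ \text{ in (P) and (R)},\qquad\max_u\{\mathcal L_h^uV^h+f^h\}=\delta V^h\ \text{ in (D)}.\tag{4.2}$$

In (P) and (R), the chain has finitely many states and is irreducible under every stationary strategy. Hence (4.2) has a solution (Puterman, 1994, Section 8.4, after uniformization). We have $|\bar\gamma^h|\le\Lambda$, and we normalize $\min V^h=0$. In (D), contraction gives a solution with $\|V^h\|_\infty\le\Lambda/\delta$.

We first record two standard facts.

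**Lemma 4.1.** *Let $W$ be compatible and $C^2$, with bounded derivatives of orders $0,1,2$. In (P) and (R), if $\mathcal L^uW+f\le c$ for all $u$, then $\bar\gamma\le c$. In (D), if $\mathcal L^uW-\delta W+f\le c$ for all $u$, then $V\le W+c/\delta$. Equality holds if the maximum over $u$ equals $c$ everywhere and $D^2W$ is uniformly continuous. The analogous statements hold for the chain and bounded compatible $W$.*

*Proof.* The inequalities follow from Dynkin's formula. There is no boundary term in (R), because the normal derivative of $W$ vanishes. For equality, choose a maximizing action at the times $0,\tau,2\tau,\dots$ and hold it in between. The function $\mathcal L^uW+f$ is uniformly continuous in $x$, uniformly in $u$, and the regime changes in one period with probability $O(\tau)$. The loss therefore tends to zero with $\tau$. For the chain, use a maximizing feedback. ∎

**Lemma 4.2.** *Let $\widetilde{\mathcal L}$ have the form (2.1), with bounded coefficients that satisfy parts 2 and 3 of Assumption 2.1 but need not be continuous. If $v$ is periodic and $C^2$, and $\widetilde{\mathcal L}v\le0$, then $v$ is constant on $\mathbb R^d\times\mathcal M$.*

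*Proof.* Subtract the minimum, and suppose it is attained in regime $i$. The terms $q_{ij}v(\cdot,j)$ with $j\ne i$ are nonnegative, so Hopf's strong maximum principle gives $v(\cdot,i)\equiv0$. The inequality then forces $v(\cdot,j)\equiv0$ whenever $q_{ij}\ge\lambda$. Strong connectivity completes the proof. ∎

### 4.1. Hölder estimates on the grid

Let $\mathcal A$ be the compact convex set of weights with $0\le a_e\le\Lambda$ and $a_{e_p}\ge\lambda$. Write $B_r(x)$ for a closed ball, and $B_r=B_r(0)$. We use two published estimates.

**(KT)** (Kuo & Trudinger, 1990.) Let $w$ be defined on a cubic grid of sufficiently small mesh $t$. Suppose that $|w|\le N$ on $B_2$ and $|\sum_e\bar a_e(z)\Delta_e^tw(z)|\le N$ on $B_1$, with arbitrary weights $\bar a(z)\in\mathcal A$. Then

$$|w(z)-w(z')|\le CN(|z-z'|+t)^{\beta_1}\quad\text{on }B_{1/2},$$

where $C$ and $\beta_1>0$ depend only on $d,E,\lambda,\Lambda$.

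**(EK)** (The Evans–Krylov theorem; Caffarelli & Cabré, 1995, Theorem 6.6.) If $H$ is convex and uniformly elliptic, every continuous viscosity solution of $H(D^2w)=0$ in $B_1$ satisfies

$$\|w\|_{C^{2,\beta_0}(B_{1/2})}\le C\big(\|w\|_{L^\infty(B_1)}+|H(0)|\big).$$

Here $C$ and $\beta_0\in(0,1)$ depend only on $d$ and the ellipticity constants.

Take the ellipticity constants determined by $\mathcal A$, and fix $0<\beta<\min(s,\beta_0)$. Put $c_d=2\sqrt d$. For $\eta\ge0$ and bounded $v$ on $G_\eta$, define

$$[v]=\sup_{x\in\mathbb R^d}\ \sup_{r>0,\ r\ge c_d\eta}\ r^{-2-\beta}\inf_P\sup_{G_\eta\cap B_r(x)}|v-P|,$$

where $P$ ranges over polynomials of degree at most two. When there are several regimes, we take the maximum over them.

If $r\ge c_d\eta$, the set $G_\eta\cap B_r(x)$ contains a block of $3^d$ points with spacing comparable to $r$. Thus $r^k|D^kP(x)|\le C\sup_{G_\eta\cap B_r(x)}|P|$ for $k=0,1,2$. Apply this to the differences of best approximations on successive dyadic balls, and sum. For every $x\in\mathbb R^d$ we obtain a quadratic polynomial $P_x$ such that

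$$|v(y)-P_x(y)|\le C[v](\eta+|y-x|)^{2+\beta},\qquad y\in G_\eta.\tag{4.3}$$

The same inequality for polynomials then gives

$$|D^k(P_x-P_y)(y)|\le C[v](\eta+|y-x|)^{2+\beta-k},\tag{4.4}$$

$$|D^kP_x(x)|\le C\big(r^{-k}\|v\|_\infty+r^{2+\beta-k}[v]\big),\qquad r\ge c_d\eta.\tag{4.5}$$

Writing $v-P_x=(v-P_y)+(P_y-P_x)$, we find for $y\in G_\eta$ that

$$|\nabla^\eta(v-P_x)(y)|\le C[v](\eta+|y-x|)^{1+\beta},\qquad|\Delta_e^\eta(v-P_x)(y)|\le C[v](\eta+|y-x|)^\beta.\tag{4.6}$$

For $\eta=0$, the quantity $\|v\|_\infty+[v]$ is equivalent to the $C^{2,\beta}$ norm, and $P_x$ is the Taylor polynomial.

These estimates also give compactness. Suppose that $\eta_n\to0$ and $\|v_n\|_\infty+[v_n]$ is bounded. By (4.3)–(4.6) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a $C^{2,\beta}$ function, and its first and second differences converge to the corresponding derivatives.

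Bounds on second differences for smoother data are due to Krylov (2013). We need a version for Hölder data, which we prove by the scaling method of Simon (1997).

**Lemma 4.3.** *Let $v$ be bounded on $G_h$ and satisfy*

$$\sup_u\Big\{\sum_ea_e(x,u)\Delta_e^hv(x)+F(x,u)\Big\}=0.$$

*Suppose that $a(x,u)\in\mathcal A$ and $\|a_e(\cdot,u)\|_{\mathcal H^\beta}\le3\Lambda$. Then $[v]\le C(\|v\|_\infty+\|F\|)$, where $\|F\|=\sup_u\|F(\cdot,u)\|_{\mathcal H^\beta(G_h)}$.*

*Proof.* Let $[v]_n$ be the seminorm restricted to radii $r\ge nh$. Smaller balls are contained in balls of radius $nh$. It therefore suffices to find $n\ge c_d$ such that $[v]_n\le n(\|v\|_\infty+\|F\|)$ always holds.

If there is no such $n$, normalization gives a sequence of examples with $[v_n]_n=1$ and $\|v_n\|_\infty+\|F_n\|\le1/n$. Choose a ball $B_{r_n}(x_n)$, with $r_n\ge nh_n$, on which the best quadratic approximation $P_n$ has error at least $r_n^{2+\beta}/2$. Then $r_n\to0$. Put

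$$w_n(z)=r_n^{-2-\beta}(v_n-P_n)(x_n+r_nz).$$

This function lives on a grid of mesh $t_n=h_n/r_n\to0$. Its distance on $B_1$ from the quadratic polynomials is at least $1/2$.

Dyadic summation starting at radius $r_n$ gives $|w_n(z)|\le C(1+|z|)^{2+\beta}$. It also gives $|D^2P_n|\le C(r^{-2}\|v_n\|_\infty+r^\beta)$ for every $r\ge r_n$. Hence $D^2P_n\to0$.

Let $x_n'$ be a grid point nearest to $x_n$. For $Y\in\mathbb R^E$, define

$$c_n(u)=r_n^{-\beta}\Big(\sum_ea_{n,e}(x_n',u)\,\partial_e^2P_n+F_n(x_n',u)\Big),$$

$$H_n(z,Y)=\sup_u\Big\{\sum_ea_{n,e}(x_n+r_nz,u)Y_e+c_n(u)\Big\}.$$

The equation and the Hölder bounds imply

$$\big|H_n\big(z,(\Delta_e^{t_n}w_n(z))_e\big)\big|\le C(|D^2P_n|+\|F_n\|)(1+|z|)^\beta\longrightarrow0\tag{4.7}$$

locally uniformly.

The number $m_n=H_n(z,0)$ does not depend on $z$. For a large fixed $K$, the maximum of $w_n-K|z|^2$ over the grid points of $B_2$ is attained in $B_1$. At that point $\Delta_e^{t_n}w_n\le2K|e|^2$, so (4.7) gives $m_n\ge-C$. The minimum of $w_n+K|z|^2$ similarly gives $m_n\le C$.

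For each $z$ and $Y$, we have $H_n(z,Y)-m_n=\sum_e\bar a_eY_e$ for some $\bar a\in\mathcal A$. Thus (KT) applies on every ball, and a subsequence of $w_n$ converges locally uniformly to a continuous function $w$. Along a further subsequence, $H_n(z,Y)$ converges locally uniformly to a convex function $H(Y)$ independent of $z$. The operator $M\mapsto H((e^\top Me)_e)$ is uniformly elliptic, with the constants of $\mathcal A$.

Each $H_n$ is nondecreasing in $Y$. Evaluating (4.7) at local extrema of $w_n$ minus a test function, as in Barles and Souganidis (1991), shows that $H((\partial_e^2w)_e)=0$ on $\mathbb R^d$ in the viscosity sense.

Now apply (EK) to $R^{-2}w(R\,\cdot)$. The $\beta_0$-Hölder seminorm of $D^2w$ on $B_{R/2}$ is at most $CR^{\beta-\beta_0}$, which tends to zero as $R\to\infty$. Thus $w$ is a quadratic polynomial. This contradicts the lower bound $1/2$. ∎

### 4.2. Regularity of the value functions

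**Theorem 4.4.** *Under Assumptions 2.1 and 3.1, we have $\|V^h\|_\infty+[V^h]\le C$ for $h\le h_0$, in each of (P), (R) and (D). Moreover, (4.1) has a compatible classical solution with $\|V\|_\infty+[V]\le C$.*

*Proof.* Apply Lemma 4.3 in each regime, placing all terms of (4.2) other than the second differences in $F$.

In (R), let $\pi:\mathbb R^d\to[0,1]^d$ be the folding map, and extend $a^h_e$ and $F$ by composition with $\pi$. This map is $1$-Lipschitz and preserves the grid, so Hölder norms do not increase. Coordinate second differences commute with the reflections, so the extended equation holds on all of $G_h$.

By (4.3) and (4.5), for $c_dh\le r\le1$,

$$\|F\|\le C\big(1+r^{-2}\|V^h\|_\infty+r^\beta[V^h]\big).$$

Since $[V^h]$ is finite, a sufficiently small fixed $r$ gives

$$[V^h]\le C(1+\|V^h\|_\infty).\tag{4.8}$$

This proves the first assertion in (D).

Suppose it fails in (P) or (R). Then there is a sequence of models with $h_n\to0$ and $M_n=\max V^{h_n}\to\infty$. Fix one action in each model. By (4.8), a subsequence of $V^{h_n}/M_n$ converges, together with its differences, to a periodic function $v$ with minimum $0$ and maximum $1$. We may assume that the coefficients of the chosen actions converge uniformly, and that the graph in Assumption 2.1 is fixed.

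Dividing (4.2) by $M_n$ gives $\widetilde{\mathcal L}v\le0$ in the limit. In (R), this inequality extends to $\mathbb R^d$ with the reflected drift. This contradicts Lemma 4.2.

Finally, let $h\to0$ in the central scheme. A subsequence converges to a compatible $C^{2,\beta}$ solution of (4.1). Lemma 4.1 identifies the limiting constant in (P) and (R), and the limiting function in (D), with the optimal value. ∎

## 5. Convergence of numerical approximation

Put $\omega_s(h)=h^s$ for $0<s<2$, and $\omega_2(h)=h^2\log(1/h)$. For $\eta\in\{0,h\}$, let

$$L_\eta^uv=\sum_ea_e\Delta_e^\eta v+b\cdot\nabla^\eta v+\sum_jq_{ij}v(\cdot,j).$$

These two operators have the same coefficients. We shall turn a supersolution for either one into an approximate supersolution for the other.

### 5.1. Kernels and rescaling

A *kernel* is a function $\zeta$ whose Fourier transform $\hat\zeta(\xi)=\int e^{-\mathrm i\xi\cdot z}\zeta(z)\,dz$ is smooth and supported in $B_1$. It has *order $n$* if all derivatives of $\hat\zeta$ of order less than $n$ vanish at $0$. A family of kernels is *bounded* if each derivative of $\hat\zeta$ is bounded uniformly over the family. All kernels below belong to bounded families determined by the standing constants.

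Write $\zeta_r(z)=r^{-d}\zeta(z/r)$. For $v$ of polynomial growth on $G_\eta$, put

$$\langle\zeta,v\rangle=\int\zeta v\,dy\quad(\eta=0),\qquad\langle\zeta,v\rangle=h^d\sum_{y\in G_h}\zeta(y)v(y)\quad(\eta=h).$$

The following properties hold for $h\le r\le1$, and for any translate of the grid.

- **(K1)** For every polynomial $P$, we have $\langle\zeta_r,P\rangle=\int\zeta_rP$. This is Poisson summation, since the Fourier transform of $\zeta_rP$ is supported in $B_{1/h}$.
- **(K2)** We have $\langle\zeta_r,\Delta_e^\eta v\rangle=\langle\Delta_e^\eta\zeta_r,v\rangle$ and $\langle\zeta_r,\nabla^\eta v\rangle=-\langle\nabla^\eta\zeta_r,v\rangle$.
- **(K3)** With $\Phi(z)=(1+|z|)^{-d-3}$, we have $|\zeta_r|\le C\Phi_r$. Also, $\langle|\zeta_r|,(h+|y|)^\nu\rangle\le Cr^\nu$ for $0\le\nu\le4$.

Fix a radial kernel $\varphi\ge0$ with integral one that is positive on $B_1$. For example, take the inverse Fourier transform of a nonnegative radial bump supported in $B_{1/2}$, square it, and normalize.

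Let $\kappa\in(0,\frac12]$ be a constant to be chosen, and let $h\le\kappa^2$. Define

$$r_j=2^jh/\kappa,\qquad J=\max\{j:r_j\le\kappa\}.$$

Until $\kappa$ is chosen, the constants $C$ do not depend on it. Constants that do are written $C_\kappa$.

The next lemma is a Littlewood–Paley decomposition adapted to a frozen operator.

**Lemma 5.1.** *Let $A=\sum_e\bar a_e\Delta_e^\eta$, with constant weights $\bar a\in\mathcal A$. Let $\zeta$ be a kernel of order $n$, and let $0\le k\le J$. Then*

$$\zeta_{r_k}=\sum_{j=k}^J\Big(\frac{r_k}{r_j}\Big)^nr_j^2\,A\big(\theta^j_{r_j}\big)+\Big(\frac{r_k}{r_J}\Big)^n\theta^*_{r_J},\tag{5.1}$$

*where $\theta^j$ and $\theta^*$ are kernels, and each $\hat\theta^j$ vanishes near $0$. If $\zeta$ ranges over a bounded family, so do $\theta^j$ and $\theta^*$, uniformly in $\bar a,h,\kappa,j,k$.*

*Proof.* The symbol of $-\sum_e\bar a_e\Delta_e^t$ is

$$S_t(\xi)=\sum_e\bar a_e\frac{2(1-\cos(t\,e\cdot\xi))}{t^2},$$

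extended smoothly to $t=0$. The coordinate directions give $S_t(\xi)\ge4\lambda|\xi|^2/\pi^2$ for $0\le t\le1$ and $|\xi|\le1$.

Choose a smooth $\chi$ that equals one on $B_{1/4}$ and is supported in $B_{1/2}$. Put $\psi_k=1-\chi$, and $\psi_j(\xi)=\chi(\xi/2)-\chi(\xi)$ for $j>k$. Then

$$\sum_{j=k}^J\psi_j(r_j\xi)+\chi(r_J\xi)=1.$$

With $\tau_j=r_k/r_j$, define

$$\hat\theta^j(\xi)=-\frac{\tau_j^{-n}\hat\zeta(\tau_j\xi)\,\psi_j(\xi)}{S_{\eta/r_j}(\xi)},\qquad\hat\theta^*(\xi)=\tau_J^{-n}\hat\zeta(\tau_J\xi)\,\chi(\xi).$$

Taking Fourier transforms verifies (5.1). Each $\hat\theta^j$ is supported in $\{1/4\le|\xi|\le1\}$, where the denominator is bounded below. Since $\zeta$ has order $n$, every derivative of $\tau^{-n}\hat\zeta(\tau\xi)$ is bounded on $B_1$, uniformly in $0<\tau\le1$. ∎

### 5.2. Transfer of supersolutions

For bounded $v$ on $G_\eta\times\mathcal M$, define smooth functions on $\mathbb R^d\times\mathcal M$ by

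$$W_k(x,i)=\langle\varphi_{r_k}(\cdot-x),v(\cdot,i)\rangle,\qquad W=\frac{\sum_{k=0}^Jw_kW_k}{\sum_{k=0}^Jw_k},\qquad w_k=4^{-k}\big(1+(k+1)\sqrt{r_k}\big).\tag{5.2}$$

If $v$ is compatible, so is $W$.

**Theorem 5.2.** *Let $a_e,b,q_{ij},f$ be defined for $x\in\mathbb R^d$, with $\mathcal H^s$ norms at most $\Lambda$ and weights in $\mathcal A$. No other condition is imposed on $q_{ij}$. Let $\{\eta,\eta'\}=\{0,h\}$. Suppose that $\|v\|_\infty+[v]\le M$ and*

$$L_\eta^uv+f\le0\quad\text{on }G_\eta\times\mathcal M,\ \text{for all }u.$$

*There are $\kappa$, $h_0$ and $C$, which may also depend on $M$, such that for $h\le h_0$,*

$$L_{\eta'}^uW+f\le C\omega_s(h)\quad\text{on }\mathbb R^d\times\mathcal M,\ \text{for all }u.\tag{5.3}$$

*In each regime, with $P_x$ as in (4.3),*

$$|W(x)-P_x(x)|\le C\omega_2(h),\qquad|\nabla^{\eta'}W(x)-\nabla P_x(x)|\le Ch,\qquad|\Delta_e^{\eta'}W(x)|\le C.\tag{5.4}$$

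*Proof.* Fix $x\in\mathbb R^d$, a regime $i$ and an action $u$. Translate so that $x=0$, and suppress $i$ and $u$ where possible. Let $P(\cdot,i')$ be the polynomial $P_0$ of (4.3) for regime $i'$. Put

$$R=v(\cdot,i)-P(\cdot,i),\qquad\rho(y)=h+|y|.$$

By (4.3) and (4.6),

$$|R|\le C\rho^{2+\beta},\qquad|\nabla^\eta R|\le C\rho^{1+\beta},\qquad|\Delta_e^\eta R|\le C\rho^\beta.\tag{5.5}$$

The slack of the action $u$ is

$$g(y)=-\big(L_\eta^uv(y,i)+f(y,i,u)\big).$$

It satisfies $0\le g\le C$.

*Step 1: the frozen equation.* Let $d_e=\nabla a_e(0)$ if $s>1$, and $d_e=0$ otherwise. Define

$$A=\sum_ea_e(0)\Delta_e^\eta,\qquad T_0=\sum_e(d_e\cdot y)\Delta_e^\eta,\qquad T=T_0+b(0)\cdot\nabla^\eta.$$

By (5.5), $|TR|\le C\rho^{1+\beta}$. Since $|a_e(y)-a_e(0)-d_e\cdot y|\le C|y|^s$ and $|b(y)-b(0)|\le C|y|^{\min(s,1)}$, we also have

$$\sum_ea_e(y)\Delta_e^\eta R+b(y)\cdot\nabla^\eta R=AR+TR+O(\rho^s+\rho^4).$$

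Central differences are exact on quadratic polynomials. The remaining terms of $L_\eta^uv+f$ are therefore

$$\sum_ea_e(y)\,\partial_e^2P+b(y)\cdot\nabla P(y)+\sum_{i'}q_{ii'}(y)v(y,i')+f(y).$$

By Taylor expansion and (4.3), they equal $\ell(y)+O(\rho^s+\rho^4)$, where $\ell$ is affine and $\ell(0)=L_0^uP(0,i)+f(0)$. Consequently,

$$AR+TR+\ell+g=O(\rho^s+\rho^4)\quad\text{on }G_\eta.\tag{5.6}$$

*Step 2: the slack controls third derivatives.* For $0\le j,k\le J$, set

$$\Gamma_j=r_j^s+\langle\Phi_{r_j},g\rangle,\qquad Y_k=r_J^{-1}+\sum_{j=k}^J\frac{\Gamma_j}{r_j}.$$

Let $\theta$ be a kernel whose Fourier transform vanishes near $0$. By (K1) it annihilates $\ell$. Thus (5.6) and (K3) give

$$|\langle\theta_{r_j},AR\rangle|\le C\Gamma_j+|\langle\theta_{r_j},TR\rangle|.\tag{5.7}$$

The last term is at most $Cr_j^{1+\beta}$. For a kernel $\zeta$ of order three, pair (5.1) with $R$ and use (K2). We obtain

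$$|\langle\zeta_{r_k},R\rangle|\le Cr_k^3\Big(\sum_{j=k}^J\frac{\Gamma_j+r_j^{1+\beta}}{r_j}+r_J^{\beta-1}\Big)\le Cr_k^3Y_k.\tag{5.8}$$

*Step 3: the slack controls fourth derivatives.* For any kernel $\theta$, property (K2) gives

$$\langle\theta_r,T_0R\rangle=r^{-1}\langle\zeta_r,R\rangle,\qquad\zeta=\sum_e\Delta_e^{\eta/r}\big((d_e\cdot z)\theta\big).$$

If $\nabla\hat\theta(0)=0$, then $\zeta$ has order three. Hence (5.8) yields

$$|\langle\theta_{r_j},T_0R\rangle|\le Cr_j^2Y_j\qquad\text{whenever }\nabla\hat\theta(0)=0.\tag{5.9}$$

Similarly, $\langle\theta_r,\nabla^\eta R\rangle=-r^{-1}\langle(\nabla^{\eta/r}\theta)_r,R\rangle$. When $\hat\theta$ vanishes near $0$, the components of $\nabla^{\eta/r}\theta$ also have order three. The last term in (5.7) is therefore at most $Cr_j^2Y_j$.

Apply (5.1) again, now to a kernel $\zeta$ of order four. This gives

$$|\langle\zeta_{r_k},R\rangle|\le Cr_k^4Z,\qquad Z=r_J^{-2}+\sum_{j=0}^J\Big(\frac{\Gamma_j}{r_j^2}+Y_j\Big).\tag{5.10}$$

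*Step 4: the error at one scale.* Let $r=r_k$. The kernel $\varphi$ is even and has integral one. By (K1), averaging $P$ changes it only by a constant, and $W_k(0,i')=P(0,i')+O(r^2)$ in every regime. Thus

$$L_{\eta'}^uW_k(0,i)+f(0)=\ell(0)+\sum_ea_e(0)\langle\Delta_e^{\eta'}\varphi_r,R\rangle-b(0)\cdot\langle\nabla^{\eta'}\varphi_r,R\rangle+O(r^2).$$

The power series of cosine and sine show that

$$(\Delta_e^h-\Delta_e^0)\varphi_r=h^2r^{-4}\zeta_r,\qquad(\nabla^h-\nabla^0)\varphi_r=h^2r^{-3}\tilde\zeta_r.$$

Here $\zeta$ has order four and the components of $\tilde\zeta$ have order three. Both range over bounded families for $h/r\le1$.

By (5.8) and (5.10), replacing $\eta'$ by $\eta$ in the two pairings costs $O(h^2Z+h^2Y_k)$. By (K2), they then combine into $\langle\varphi_r,AR+TR-T_0R\rangle$. Apply (5.6), and (5.9) with $\theta=\varphi$. Writing $g_k=\langle\varphi_{r_k},g\rangle\ge0$, we find

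$$L_{\eta'}^uW_k(0,i)+f(0)\le-g_k+C\big(r_k^s+r_k^2Y_k+h^2Z\big).\tag{5.11}$$

*Step 5: summation over the scales.* The weights in (5.2) satisfy

$$1\le\sum_kw_k\le C,\qquad w_j\le4^{l-j}w_l\quad(j\le l),\qquad\sum_{k\le j}w_kr_k^2\le Cr_0^2(j+1).\tag{5.12}$$

The last bound uses $\sum_{k\le J}\sqrt{r_k}\le C$. For $s<2$, we have $\sum_kw_kr_k^s\le r_0^s\sum_k(k+2)2^{(s-2)k}$. For $s=2$, use (5.12) and $J\le\log_2(1/h)$. In both cases,

$$\sum_kw_kr_k^s\le C_\kappa\omega_s(h).\tag{5.13}$$

Next, $r_0^2(j+1)/r_j=4^{-j}(j+1)r_j\le\sqrt\kappa\,w_j$. Interchanging sums and using (5.12), we get

$$\sum_kw_kr_k^2Y_k\le C_\kappa\omega_2(h)+C\sqrt\kappa\sum_jw_j\Gamma_j.$$

Since $h^2/r_j^2\le\kappa^2w_j$ and $h^2\le w_jr_j^2$, the quantity $h^2Z$ satisfies the same bound. Multiply (5.11) by $w_k$ and sum. As $\omega_2\le C\omega_s$,

$$\Big(\sum_kw_k\Big)\big(L_{\eta'}^uW(0,i)+f(0)\big)\le-\sum_kw_kg_k+C_1\sqrt\kappa\sum_jw_j\Gamma_j+C_\kappa\omega_s(h).\tag{5.14}$$

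It remains to compare the two sums on the right. Because $\varphi$ is positive on $B_1$, we have $\Phi_{r_j}\le C\varphi_{r_j}$ on $B_{r_j}$. For $l>j$, we have $\Phi_{r_j}\le C8^{j-l}\varphi_{r_l}$ on $B_{r_l}\setminus B_{r_{l-1}}$. Use $g\ge0$ on these sets, and $g\le C$ outside $B_{r_J}$. This gives

$$\Gamma_j\le r_j^s+C\sum_{l=j}^J8^{j-l}g_l+C8^{j-J}.$$

By (5.12), $\sum_{j\le l}8^{j-l}w_j\le2w_l$. Also, $w_J\le C_\kappa\omega_2(h)$. Hence

$$\sum_jw_j\Gamma_j\le C_2\sum_lw_lg_l+C_\kappa\omega_s(h).$$

The constants $C_1$ and $C_2$ do not depend on $\kappa,h,x,i,u$. Choose $\kappa$ so that $C_1C_2\sqrt\kappa\le1$. The total contribution of the slack to (5.14) is then nonpositive, which proves (5.3).

Finally, (K1), (K3) and (5.5) give

$$W_k(0)=P(0)+O(r_k^2),\qquad\nabla^{\eta'}W_k(0)=\nabla P(0)+O(r_k),\qquad\Delta_e^{\eta'}W_k(0)=O(1).$$

Sum these estimates, using (5.13) with exponents two and one. This proves (5.4). ∎

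### 5.3. Convergence of the optimal value

**Theorem 5.3.** *Let Assumptions 2.1 and 3.1 hold, and let $h\le h_0$. In problem (P), and in problem (R), where $s\le1$ and the covariance is diagonal,*

$$|\bar\gamma^h-\bar\gamma|\le C\omega_s(h).$$

*In problem (D),*

$$\sup_{G_h\times\mathcal M}|V^h-V|\le C\omega_s(h).$$

*Proof.* Theorem 4.4 provides the bound required in Theorem 5.2 for both $V$ and $V^h$. For a bounded function with bounded first and second differences, replacing $\mathcal L_h^u$ and $f^h$ by $L_h^u$ and $f$ costs $O(h^s)$.

*Problem (P).* Apply Theorem 5.2 to $V$, with $\eta=0$ and reward $f-\bar\gamma$. By (5.3) and (5.4), the resulting periodic function satisfies

$$\mathcal L_h^uW+f^h\le\bar\gamma+C\omega_s(h).$$

Lemma 4.1 gives $\bar\gamma^h\le\bar\gamma+C\omega_s(h)$.

Conversely, $L_h^uV^h+f-\bar\gamma^h-Ch^s\le0$ on the grid. Theorem 5.2 with $\eta=h$ gives a smooth periodic $W$ with $\mathcal L^uW+f\le\bar\gamma^h+C\omega_s(h)$. Thus $\bar\gamma\le\bar\gamma^h+C\omega_s(h)$.

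*Problem (D).* Use the same argument with $q_{ii}-\delta$ in place of $q_{ii}$. Starting from $V$, Lemma 4.1 and (5.4) give

$$V^h\le W+C\omega_s(h)\le V+C\omega_s(h).$$

Starting from $V^h$ gives the reverse bound at grid points, since $|P_x(x)-V^h(x)|\le Ch^{2+\beta}$ there.

*Problem (R).* Let $(v,\eta,c)$ be either $(V,0,\bar\gamma)$ or $(V^h,h,\bar\gamma^h+Ch^s)$. Then $L_\eta^uv+f\le c$ at the points of $G_\eta$ in the box. The functions $v$ and $\nabla^\eta v$ are bounded and Lipschitz on $G_\eta$, uniformly in $h$. Extend them to $\mathbb R^d$ with comparable bounds. On the box, set

$$F=b\cdot\nabla^\eta v+\sum_jq_{ij}v(\cdot,j)+f-c.$$

Since $s\le1$, the folded functions $a_e\circ\pi$ and $F\circ\pi$ are bounded in $\mathcal H^s(\mathbb R^d)$. By symmetry,

$$\sum_e(a_e\circ\pi)\Delta_e^\eta v+F\circ\pi\le0\quad\text{on }G_\eta.$$

Apply Theorem 5.2 with no drift, no coupling and reward $F\circ\pi$. It gives a compatible $W$ with $\sum_ea_e\Delta_e^{\eta'}W+F\le Ch^s$ on the box. By (4.3), (4.6) and (5.4),

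$$|W-v|+|\nabla^{\eta'}W-\nabla^\eta v|\le Ch.$$

Hence $L_{\eta'}^uW+f\le c+Ch^s$ on the box. Lemma 4.1 gives both inequalities, as in (P). ∎

### 5.4. The leading error of the upwind scheme

The rate above one for the central scheme determines the first-order error of the upwind scheme. In (P), let $\mathcal O$ be the set of optimal occupation measures. These are the probability measures $\mu$ on $(\mathbb R^d/\mathbb Z^d)\times\mathcal M\times U$ such that

$$\int\mathcal L^u\phi\,d\mu=0\quad\text{for all periodic }\phi\in C^2,\qquad\int f\,d\mu=\bar\gamma.$$

**Theorem 5.4.** *In problem (P), let Assumption 2.1 hold with $s>1$. Then the upwind scheme (3.2) satisfies*

$$\bar\gamma^h=\bar\gamma+c_*h+o(h),\qquad c_*=\frac12\max_{\mu\in\mathcal O}\int\sum_{p=1}^d|b_p|\,\partial_{e_p}^2V\,d\mu.$$

*In particular, $2\bar\gamma^{h/2}-\bar\gamma^h=\bar\gamma+o(h)$.*

*Proof.* The set $\mathcal O$ is compact. It is nonempty, because it contains every weak limit of the optimal stationary state–action distributions of the central chains.

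The solution $V$ is unique up to a constant. Indeed, if $\widetilde V$ is another solution and $u(x,i)$ is maximizing for $V$, then $\mathcal L^{u(x,i)}(\widetilde V-V)\le0$, and Lemma 4.2 applies.

For $0\le t\le1$, consider the generator $\mathcal L^u+tN_t^u$, where

$$N_t^u=\frac12\sum_p\sqrt{b_p^2+t^2}\ \partial_{e_p}^2.$$

The first two derivatives of $z\mapsto t\sqrt{z^2+t^2}$ are bounded by one. These models therefore satisfy Assumption 2.1 uniformly in $t$. Denote their optimal values, solutions and optimal measures by $\gamma_t$, $V_t$ and $\mathcal O_t$.

The upwind coefficients are Lipschitz and differ from those of the model with $t=h$ by at most $h^2/2$. Theorem 5.3 gives

$$\bar\gamma^h=\gamma_h+O(\omega_s(h))=\gamma_h+o(h).\tag{5.15}$$

Integrate the Bellman inequality for $V_t$ against $\mu\in\mathcal O$, and that for $V$ against $\mu_t\in\mathcal O_t$. This yields

$$\int N_t^uV_t\,d\mu\le\frac{\gamma_t-\bar\gamma}{t}\le\int N_t^uV\,d\mu_t.$$

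In particular, $\gamma_t\to\bar\gamma$ as $t\to0$. By Theorem 4.4 and uniqueness, $D^2V_t\to D^2V$ uniformly. Every weak limit of $\mu_t$ belongs to $\mathcal O$. Hence $(\gamma_t-\bar\gamma)/t\to c_*$, and (5.15) completes the proof. ∎

## 6. Examples and further remarks

### 6.1. Examples

**Example 6.1 (sharpness of the exponent).** In (P), take $d=m_0=1$, a single action, $a_{e_1}=1$ and $b=0$. The diffusion and the chain both have uniform invariant distributions.

For any $s\in(0,2]$, the rewards $f(x)=h^s\cos(2\pi x/h)$ are bounded in $\mathcal H^s$, uniformly in $h$. They give $\bar\gamma=0$ and $\bar\gamma^h=-h^s$. Thus the bound for (P) is optimal for $s<2$, and optimal up to the logarithm for $s=2$.

For $s\in(0,2)\setminus\{1\}$, one fixed reward suffices. The Weierstrass function $f(x)=\sum_{k\ge1}2^{-ks}\cos(2\pi2^kx)$ belongs to $\mathcal H^s$. For $h=2^{-n}$, the $k$th cosine has grid average $0$, $-1$ or $1$ according as $k<n$, $k=n$ or $k>n$. Therefore

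$$\bar\gamma^h-\bar\gamma=\frac{2-2^s}{2^s-1}\,h^s.$$

**Example 6.2 (sharpness for the upwind scheme).** Take $\mathcal Lv=v''+bv'$ on the circle, with $b(x)=2+\cos2\pi x$. The invariant density $\mu$ is smooth and satisfies $\mu''=(b\mu)'$. The product $b\mu$ is not constant, since otherwise $\mu$, and hence $b$, would be constant.

Put $V=b\mu$ and $f=-\mathcal LV$. Theorem 5.4 gives

$$c_*=\frac12\int_0^1b\mu\,V''\,dx=-\frac12\int_0^1(V')^2\,dx<0.$$

The upwind scheme is thus exactly of first order in this smooth example.

**Example 6.3 (the regulated insurer).** In the model of Zeng and Li (2025), the drift and reward have the form $c_0(i,u)+c_1(i,u)(x-K)^+$, where $K$ is the regulatory threshold. The variance is

$$u_1^2\sigma_C^2(i)+u_2^2\sigma_S^2(i)\big((x-K)^+\big)^2,$$

where $u_1\ge M_a$ is the retention and $u_2$ is the risky investment ratio. If $M_a>0$, Assumption 2.1 holds with $s=1$ on their computational interval $[-B,B]$.

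Their upwind equation uses the points $-B,-B+h,\dots,B$, and a step outside the interval is immediately undone. The substitution $x=-B-h/2+(2B+h)y$ turns this into our grid on $[0,1]$. For the diffusion, use $x=-B+2By$. The two sets of rescaled coefficients differ by $O(h)$, so Assumption 3.1 holds. Theorem 5.3 gives

$$|\bar\gamma^h-\bar\gamma_B|\le Ch,$$

where $\bar\gamma_B$ is the optimal reward of the surplus reflected at $\pm B$, and $C$ depends on $B$ and the model.

The same conclusion holds for any number of such surplus accounts, driven by independent Brownian motions and a common regime. They may be coupled through Lipschitz drifts and rewards, and through a common compact action set.

### 6.2. Further remarks

The weights in (5.2) have a simple interpretation. Apart from the correction for variable coefficients and drift, they produce a mollifier of size $h^2(h+|z|)^{-d-2}$ over the scales used. For a fixed action, the consistency error is a singular integral of the slack, and its kernel has this same decay. A compactly supported mollifier cannot dominate that kernel. The mixture (5.2) dominates it for all actions at once. Its moment of order $s$ is of size $h^s$ for $s<2$ and $h^2\log(1/h)$ for $s=2$, which accounts for the rates.

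The results concern optimal values, and do not estimate the loss from applying an interpolated grid strategy to the diffusion. Their constants are not explicit, because Section 4 uses compactness. We do not know whether the logarithm at $s=2$ is necessary. Dirichlet conditions, curved reflecting boundaries and reflection with correlated noise require boundary estimates that are not developed here.
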